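\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage,booktabs}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\ind}{\mathbf 1}
\newcommand{\Poi}{\mathsf{Poisson}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}

\title{Aggregation of discrete distributions with high probability\\ under $\chi^2$ and R\'enyi divergences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The minimax high-probability risk under $\chi^2$-divergence is known for the model of all distributions on $d$ classes. We study arbitrary models, possibly misspecified, and arbitrary estimators. From $M$ candidates and $n$ observations of any distribution, we construct an estimate whose loss is, with probability $1-\delta$, within a factor $1+\gamma$ of that of the best candidate, up to a remainder of order $\sqrt{d(\log M+\log^2(1/\delta))}/n$ and its square. This remainder is optimal. The result extends to every integer R\'enyi order $\alpha\geq2$, where the optimal remainder scales as $d^{1-1/\alpha}/n$. At every non-integer order $\alpha>1$, the remainder is at least $d^{1-o(1)}/n$.

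We give two applications. First, a loss that an estimator reaches with probability $\delta$ can be reached with probability $1-\delta$, up to a factor $1+\gamma$ in loss and sample size and an additive term whose optimal order we determine. Second, the sample complexity of learning Bayesian networks with $v$ binary variables and in-degree $k$ to $\chi^2$-divergence $\epsilon$ is $\wt\Theta(2^{(v+k)/2}/\epsilon)$. This closes an exponential gap.
\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Problem setting}

Let $X_1,\dots,X_n$ be an i.i.d.\ sample from an unknown distribution $P=(p_1,\dots,p_d)$ on $\{1,\dots,d\}$. We measure the error of an estimate $Q$ by $\chi^2(P,Q)=\sum_i(p_i-q_i)^2/q_i$ or, more generally, by
\begin{equation}\label{eq:rho}
\rho_\alpha(P,Q)=\Big(\sum_{i=1}^d\frac{p_i^\alpha}{q_i^{\alpha-1}}\Big)^{1/\alpha}-1,\qquad\alpha>1.
\end{equation}
One has $\chi^2=2\rho_2+\rho_2^2$, and the R\'enyi divergence of order $\alpha$ equals $\frac{\alpha}{\alpha-1}\log(1+\rho_\alpha)$. These losses control the moments of the importance weights $p_i/q_i$. A $\chi^2$ guarantee is also what the testing-by-learning method of \cite{ADK} requires.

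Write $L=\log(1/\delta)$. Louati \cite{Louati} proved that, for $n\geq d$, the best bound on the $\chi^2$-divergence that holds with probability $1-\delta$ for all $P$ is of order
\begin{equation}\label{eq:louati}
\frac dn+\frac{\sqrt d\,L}{n}+\frac{dL^2}{n^2}.
\end{equation}
This bound is informative only when $n$ exceeds $d$. For large alphabets one relies on structure, in the form of a graphical model, a list of fitted candidates, or an estimator designed for the data at hand.

Under total variation, Hellinger or Kullback--Leibler (KL) loss, structure is exploited through \emph{aggregation}: a procedure that performs almost as well as the best of $M$ given candidates, whatever $P$ is. The usual procedures do not apply to the $\chi^2$-divergence. It has no triangle inequality, and it is not the expectation of a score under $P$. It cannot even be estimated, since a class of arbitrarily small probability can make it infinite.

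\paragraph{Main questions.}
\begin{itemize}
\item Can one compete with the best of $M$ candidates under the losses \eqref{eq:rho} using far fewer than $d$ observations, and what is the optimal remainder?
\item Is the deviation term in \eqref{eq:louati} the price of confidence for every model and every estimator?
\end{itemize}

\subsection{Related Work}

\paragraph{Aggregation under weaker divergences.}
Selection among $M$ candidates is well understood in total variation \cite{Yatracos,BKM,KST} and in Hellinger distance \cite{Birge}. The notion of optimal rate of aggregation comes from \cite{Tsybakov}. In KL divergence, progressive mixtures have remainder $\log M/n$ in expectation \cite{Catoni,YB}. Optimal high-probability KL rates were obtained by Mourtada \cite{Mourtada} for the full simplex, and by Compton et al.\ \cite{CLMQZ} for well-specified finite and mixture models. The remainders of these aggregation methods do not depend on the size of the alphabet. Lower bounds on minimax quantiles for general losses are studied in \cite{MVS}.

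\paragraph{The $\chi^2$-divergence and higher orders.}
With $O(\sqrt d/\epsilon)$ observations one can distinguish $\chi^2(P,Q)\leq\epsilon$ from a squared Hellinger distance larger than a multiple of $\epsilon$. No sample size suffices if the alternative is also expressed in $\chi^2$-divergence \cite{ADK,DKW}. Testing the candidates therefore does not yield a $\chi^2$ guarantee. The score we use is nevertheless a relative of the statistic of \cite{ADK}, and our term $\sqrt{d\log M}$ parallels the high-confidence testing rate of \cite{DGPP}. A contrast between integer and non-integer orders is known for the estimation of R\'enyi \emph{entropy} \cite{AOST,Wang}.

\paragraph{State-of-the-art bounds.}
To our knowledge, no oracle inequality in $\chi^2$-divergence for arbitrary candidates and arbitrary $P$ was available, apart from \eqref{eq:louati}, which ignores the candidates. Arora et al.\ \cite{ABCY} observed that the standard ways of boosting confidence break down for this loss. They also showed that learning a Bayesian network on $\{0,1\}^v$ of in-degree one takes $\Omega(2^{v/2}/\epsilon)$ observations. Their upper bound on the whole domain is the unstructured one, $O(2^v/\epsilon)$ at constant confidence.

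\paragraph{Our contribution.}
\begin{itemize}
\item We determine the optimal rate of aggregation at all integer orders $\alpha\geq2$, jointly in $d,M,n$ and $\delta$ (Theorems~\ref{thm:agg} and~\ref{thm:agg-lower}).
\item We show that the remainder is almost linear in $d$ at all other orders $\alpha>1$ (Theorem~\ref{thm:nonint}).
\item At integer orders, we determine the worst-case additive price of confidence over all models and estimators (Theorems~\ref{thm:boost} and~\ref{thm:boost-lower}). For $\chi^2$ it is the deviation term of \eqref{eq:louati} when $\delta\leq1/d$, and it is larger when $L\ll\log d$.
\item We find the $\chi^2$ sample complexity of Bayesian networks up to a logarithmic factor, and we convert Hellinger guarantees into $\chi^2$ guarantees (Corollaries~\ref{cor:bayes} and~\ref{cor:hell}).
\end{itemize}

\paragraph{Summary of known bounds.}
Table~\ref{tab} compares the bounds for $\chi^2$, in the range where the remainders are at most one and $\log M\leq d$.

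\begin{table}[h]
\centering
\caption{Guarantees under $\chi^2$-divergence. The last row is at constant confidence.}\label{tab}
\begin{tabular}{lll}
\toprule
\textbf{Problem}&\textbf{Previously}&\textbf{This paper}\\
\midrule
Remainder for $M$ candidates&$(d+\sqrt dL)/n$ \cite{Louati}&$\sqrt{d(\log M+L^2)}/n$\\
Confidence for any estimator&factor $1/\delta$ (Markov)&additive $\sqrt{dL\log(d/\delta)}/n$\\
Sample size for Bayesian networks&$2^{v/2}/\epsilon$ to $2^v/\epsilon$ \cite{ABCY}&$\wt\Theta(2^{(v+k)/2}/\epsilon)$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Notation}

Throughout, $d\geq2$, $\delta\in(0,1/8]$ and $L=\log(1/\delta)$. The set of distributions on $[d]=\{1,\dots,d\}$ is $\Delta_d$, and $H^2(P,Q)=\sum_i(\sqrt{p_i}-\sqrt{q_i})^2$. Estimators take values in $\Delta_d$ and may be randomized, in both upper and lower bounds. For $\lambda\in\R_+^d$, $\Poi(\lambda)$ is the law of independent Poisson variables with means $\lambda_i$. Maxima and minima, written $\vee$ and $\wedge$, are coordinatewise. We write $\rho=\rho_\alpha$. Constants $C$ depend only on $\alpha$, constants $C_\gamma$ only on $(\alpha,\gamma)$, and both may change from line to line. Our rates have the form
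\begin{equation}\label{eq:rate}
r_n(D)=\frac{d^{1-1/\alpha}\,(D+L^\alpha)^{1/\alpha}}{n}.
\end{equation}

It is convenient to work with unnormalized vectors. Let
\[
\varphi(x)=x^\alpha-\alpha x+\alpha-1,\qquad f(\lambda,a)=a\,\varphi(\lambda/a)\geq0,\qquad F(\lambda,a)=\sum_{i=1}^df(\lambda_i,a_i),
\]
with $f(0,0)=0$ and $f(\lambda,0)=\infty$ for $\lambda>0$. The function $F$ is homogeneous of degree one, and $F(P,tQ)=t^{1-\alpha}(1+\rho(P,Q))^\alpha-\alpha+(\alpha-1)t$. Hence
\begin{equation}\label{eq:scale}
F(P,tQ)\geq\alpha\rho(P,Q)\ \text{ for all }t>0,\qquad F(P,tQ)\leq\alpha(t-1)\ \text{ if }t\geq1+\rho(P,Q).
\end{equation}
The map $b\mapsto f(\lambda,b)$ decreases on $[0,\lambda]$ and is at most $(\alpha-1)b$ for $b\geq\lambda$. Thus
\begin{equation}\label{eq:raise}
f(\lambda,a\vee b)\leq f(\lambda,a)+(\alpha-1)\,b\,\ind(b>\lambda).
\end{equation}

\section{Main Results}

\subsection{Optimal guarantees for aggregation}

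\subsubsection{Upper bound at integer orders}

\begin{theorem}\label{thm:agg}
Let $\alpha\geq2$ be an integer and $\gamma\in(0,1]$. For any $n\geq1$ and $Q_1,\dots,Q_M\in\Delta_d$, there is an estimator $\wh P$ such that, for every $P\in\Delta_d$, with probability at least $1-\delta$,
\[
\rho_\alpha(P,\wh P)\leq(1+\gamma)\min_{j\leq M}\rho_\alpha(P,Q_j)+C_\gamma\,r_n(d\wedge\log M).
\]
\end{theorem}

For $\alpha=2$, after a change of $\gamma$, this gives
\[
\chi^2(P,\wh P)\leq(1+\gamma)\min_{j\leq M}\chi^2(P,Q_j)+C_\gamma\bigg(\frac{\sqrt{d(\log M+L^2)}}{n}+\frac{d(\log M+L^2)}{n^2}\bigg).
\]
Nothing is assumed about $P$ or the candidates. At constant confidence, the main term is the geometric mean of the unstructured rate $d/n$ and of the rate $\log M/n$ familiar from weaker losses. For $\log M=d\leq n$, the remainder is of the order of \eqref{eq:louati}.

The estimator has two steps. It first selects a candidate according to a \emph{clipped} loss, in which ratios $p_i/q_i$ are capped at a level $T$. Unlike the true loss, the clipped loss can be estimated with exponential concentration. It then raises the selected candidate to at least a small multiple of the Laplace (add-one) estimator, computed on fresh data. This turns the bound on the clipped loss into a bound on the true loss with the same leading constant.

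\subsubsection{Lower bounds at integer and non-integer orders}

The remainder cannot be improved, even if any constant factor $A$ is allowed in place of $1+\gamma$.

\begin{theorem}\label{thm:agg-lower}
Let $\alpha\geq2$ and $A\geq1$. There are $M_0,c>0$, depending only on $(\alpha,A)$, such that the following holds. If $M,d\geq M_0$ and $n\geq L+(d\wedge\log M)$, there are $Q_1,\dots,Q_M\in\Delta_d$ such that every estimator satisfies, for some $P\in\Delta_d$,
\[
\P_P\Big(\rho_\alpha(P,\wh P)\geq A\min_{j}\rho_\alpha(P,Q_j)+c\,r_n(d\wedge\log M)\Big)>\delta.
\]
\end{theorem}

The restriction to integer orders in Theorem~\ref{thm:agg} is also necessary.

\begin{theorem}\label{thm:nonint}
Let $\alpha>1$ be a non-integer and $A\geq1$. There is $M=M(\alpha,A)$ such that the following holds for every $\epsilon>0$, all $d\geq d_0(\alpha,A,\epsilon)$ and all $n\geq d$. There are $Q_1,\dots,Q_M\in\Delta_d$ such that every estimator satisfies, for some $P\in\Delta_d$,
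\[
\P_P\Big(\rho_\alpha(P,\wh P)\geq A\min_j\rho_\alpha(P,Q_j)+\frac{d^{1-\epsilon}}{n}\Big)\geq\frac12.
\]
\end{theorem}

For a large fixed number of candidates, the exponent of $d$ is therefore $1/2$ at $\alpha=2$, while no exponent below $1$ is possible at $\alpha=1.99$ or $\alpha=2.01$. In particular, aggregation is harder at every order strictly between KL and $\chi^2$ than at either endpoint.

\subsection{Optimal price of confidence for arbitrary estimators}

\subsubsection{Upper bound for arbitrary estimators}

\begin{theorem}\label{thm:boost}
Let $\alpha\geq2$ be an integer and $\gamma\in(0,1]$. For every estimator $\wt P$ based on $n$ observations, there is an estimator $\wh P$ based on $\lceil(1+\gamma)n\rceil$ observations such that, for all $P\in\Delta_d$ and $t\geq0$,
\[
\P_P\big(\rho_\alpha(P,\wt P)\leq t\big)\geq\delta\quad\Longrightarrow\quad\P_P\Big(\rho_\alpha(P,\wh P)\leq(1+\gamma)t+C_\gamma\,r_n(L\log d)\Big)\geq1-\delta.
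\]
\end{theorem}

The estimator $\wh P$ uses $\wt P$ as a black box and does not depend on $t$. The guarantee holds for each $P$ separately, so $\wh P$ inherits the adaptivity of $\wt P$ up to the additive term. For $\alpha=2$ this term is of order
\[
r_n(L\log d)=\frac{\sqrt{d\,\log(1/\delta)\,\log(d/\delta)}}{n}.
\]
When $\delta\leq1/d$, it contributes $\sqrt dL/n+dL^2/n^2$ to the $\chi^2$-divergence. In this range, the deviation term found in \cite{Louati} for the simplex is thus valid for every model. The reduction calls $\wt P$ a total of $d^{O(L/\gamma)}$ times, so it is polynomial only for fixed $\delta$ and $\gamma$.

\subsubsection{Lower bound for arbitrary estimators}

The term $L\log d$ does not appear in \eqref{eq:louati}, but some models require it.

\begin{theorem}\label{thm:boost-lower}
Let $\alpha\geq2$ and let $A\geq1$ be an integer. There are $C_0,c>0$, depending only on $(\alpha,A)$, such that the following holds if $d,L\geq C_0$ and $n\geq L\log d$. There are $\mathcal P\subset\Delta_d$ and $t\geq0$ such that:
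\begin{itemize}
\item some estimator based on $n$ observations satisfies $\P_P(\rho_\alpha(P,\wt P)\leq t)\geq1/2$ for all $P\in\mathcal P$;
\item every estimator based on $An$ observations satisfies $\P_P(\rho_\alpha(P,\wh P)\geq At+c\,r_n(L\log d))>\delta$ for some $P\in\mathcal P$.
\end{itemize}
\end{theorem}

\subsection{Guarantees for structured models}

Let $\mathcal B_{v,k}$ be the set of distributions on $\{0,1\}^v$ that factorize over some directed acyclic graph of in-degree at most $k$. Here $d=2^v$, and the graph is unknown.

\begin{corollary}\label{cor:bayes}
Let $1\leq k\leq v-2$, let $\alpha\geq2$ be an integer and $\gamma\in(0,1]$. There is an estimator such that, for every $P$ on $\{0,1\}^v$, with probability at least $1-\delta$,
\[
\rho_\alpha(P,\wh P)\leq(1+\gamma)\inf_{Q\in\mathcal B_{v,k}}\rho_\alpha(P,Q)+C_\gamma\,r_n\big(2^kv\log(2vn)\big).
\]
For $\epsilon$ below an absolute constant, the number of observations needed to learn every $P\in\mathcal B_{v,k}$ to $\chi^2$-divergence $\epsilon$ with probability $1-\delta$ is, up to a factor $O(v+\log(1/\epsilon))$,
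\[
\frac{2^{(v+k)/2}+2^{v/2}\log(1/\delta)}{\epsilon}.
\]
\end{corollary}

This estimator is not computationally efficient, and its output need not belong to $\mathcal B_{v,k}$. When a good estimate in Hellinger distance is available, the second step of our procedure is enough, and it runs in linear time.

\begin{corollary}\label{cor:hell}
Let $\alpha\geq2$ be an integer, $Q\in\Delta_d$ and $D\geq0$. There is an estimator, computable in $O(n+d)$ operations, such that $\rho_\alpha(P,\wh P)\leq C\,r_n(D)$ with probability at least $1-\delta$ whenever $H^2(P,Q)\leq D/n$.
\end{corollary}

\section{Proof techniques}

\subsection{Lower bounds}

Theorems~\ref{thm:agg-lower} and~\ref{thm:boost-lower} use atoms that the sample is likely to miss. The construction with a single hidden atom appears in \cite{ABCY,Mourtada,Louati}.

Let $B_1,\dots,B_s\subset[d]$ be disjoint blocks of size $m\geq4$. For $J\in\prod_bB_b$, let $P_J$ be a distribution that gives mass $\mu$ to each $J_b$ and no mass to the rest of the blocks. Outside the blocks, $P_J$ does not depend on $J$, except possibly on a fixed set $\mathcal C$ of total mass $\nu$. Unless stated otherwise, $\mathcal C$ is empty, and all the remaining mass is on one extra class.

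\begin{lemma}\label{lem:hidden}
Let $\alpha\geq2$ and let $J$ be uniform. There is an absolute constant $c_1>0$ such that any estimator $Q$ based on $n$ observations from $P_J$ satisfies $\rho(P_J,Q)\geq c_1s\mu\,m^{1-1/\alpha}$
\begin{enumerate}
\item[(a)] with probability at least $e^{-2n\mu}/2$, if $s=1$, $\nu=0$ and $\mu\leq1/2$;
\item[(b)] with probability at least $e^{-2n\nu}/7$, if $\nu\leq1/2$ and $\mu\leq1/(4n)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Call block $b$ \emph{bad} if $q_{J_b}\leq2Q(B_b)/m$. Let $B_0$ be the complement of the blocks. If the loss is finite, H\"older's inequality gives
\[
1+\rho(P_J,Q)\geq\sum_{b=0}^s\Big(\sum_{i\in B_b}p_i^\alpha q_i^{1-\alpha}\Big)^{1/\alpha}Q(B_b)^{1-1/\alpha}.
\]
Each term is at least $P_J(B_b)$, again by H\"older's inequality, and the term of a bad block is at least $\mu(m/2)^{1-1/\alpha}$. Each bad block thus adds at least $\mu((m/2)^{1-1/\alpha}-1)\geq\mu m^{1-1/\alpha}/7$ to the loss.

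If the sample avoids $\mathcal C\cup B_b$, its likelihood does not depend on $J_b$. Then $J_b$ is conditionally uniform, and block $b$ is bad with conditional probability at least $1/2$. Since $(1-\mu)^n\geq e^{-2n\mu}$, this proves (a).

For (b), the sample avoids $\mathcal C$ with probability at least $e^{-2n\nu}$. Given this event, it avoids $B_b$ with probability at least $1-n\mu/(1-\nu)\geq1/2$. The fraction of bad blocks then has conditional mean at least $1/4$, so it is at least $1/8$ with conditional probability at least $1/7$.
\end{proof}

Suppose now that each block is divided into $R$ equal parts, and let $\omega=\omega(J)\in[R]^s$ list the parts that contain the atoms. Suppose that, outside the blocks, $P_J$ depends on $J$ only through $\omega$. Let $Q_\omega$ be proportional to the vector that equals $P_J$ outside the blocks, $\mu(m/R)^{-1/\alpha}$ on the listed parts, and $0$ elsewhere. Direct computation gives $1+\rho(P_J,Q_\omega)=1-s\mu+s\mu(m/R)^{1-1/\alpha}$. We fix an integer $R=R(A)\geq4$ so large that
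\begin{equation}\label{eq:oracle}
A\,\rho(P_J,Q_{\omega(J)})\leq As\mu(m/R)^{1-1/\alpha}\leq\tfrac12c_1s\mu\,m^{1-1/\alpha}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:agg-lower}]
Take $M_0=R+1$ and $m=R\lfloor(d-1)/(sR)\rfloor$, and use the $R^s$ candidates $Q_\omega$, repeated if necessary. If $L^\alpha\geq d\wedge\log M$, apply Lemma~\ref{lem:hidden}(a) with $s=1$ and $\mu=L/(4n)$, noting that $e^{-L/2}/2>\delta$. Otherwise apply Lemma~\ref{lem:hidden}(b) with $\nu=0$, $\mu=1/(4n)$ and
\[
s=\Big\lfloor\frac{\log M}{\log R}\wedge\frac{d-1}{R}\Big\rfloor\leq n.
\]
In both cases $s\mu m^{1-1/\alpha}$ is at least a constant times $r_n(d\wedge\log M)$. The claim follows from \eqref{eq:oracle} by averaging over $J$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:boost-lower}]
Suppose first that $L^{\alpha}\geq L\log d$. Take $s=1$, $m=d-1$ and $\mu=L/(4An)$. A sample of size $n$ contains the atom, and thus identifies $P_J$, with probability at least $1-e^{-L/(4A)}\geq1/2$. So we may take $t=0$. Lemma~\ref{lem:hidden}(a), with sample size $An$, gives the lower bound.

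Otherwise $L\leq\log d$, and we write $\omega$ in a rare part of the alphabet by means of a Reed--Solomon code. Choose a prime $\pi\in[\sqrt d/4,\sqrt d/2]$ and identify $\mathcal C$ with $\mathbb F_\pi^2$. Set
\[
k=\Big\lfloor\frac{L}{16A}\Big\rfloor,\quad s=\Big\lfloor\frac{k\log\pi}{\log R}\Big\rfloor,\quad m=R\Big\lfloor\frac{d}{2sR}\Big\rfloor,\quad\mu=\frac1{4An},\quad\nu=\frac{L}{4An}.
\]
For large $C_0$, $s$ is of order $L\log d\leq\log^2d$, $m$ is of order $d/s$, and $s\mu+\nu\leq1/2$. As $R^s\leq\pi^k$, we can assign to each $\omega\in[R]^s$ its own polynomial over $\mathbb F_\pi$ of degree less than $k$. On $\mathcal C$, let $P_J$ spread its mass $\nu$ uniformly over the graph of the polynomial assigned to $\omega(J)$.

Among $n$ observations, the number that fall in $\mathcal C$ is binomial with mean $L/(4A)\geq4k$. For large $C_0$ it is at least $k$ with probability at least $3/4$. The first $k$ such observations are distinct with probability at least $1-k^2/\pi\geq3/4$, and in that case they determine $\omega$. Returning $Q_\omega$ gives a loss of at most $t=s\mu(m/R)^{1-1/\alpha}$ with probability at least $1/2$.

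By Lemma~\ref{lem:hidden}(b) and \eqref{eq:oracle}, any estimator based on $An$ observations has loss at least $At+\frac12c_1s\mu m^{1-1/\alpha}$ with probability at least $e^{-L/2}/7>\delta$. Finally, $s\mu m^{1-1/\alpha}$ is of order $s^{1/\alpha}d^{1-1/\alpha}/n$, hence of order $r_n(L\log d)$.
\end{proof}

For non-integer orders we use moment matching, as in the lower bounds for entropy estimation \cite{AOST,WY}. Here the moments of order $\alpha$ must differ by an arbitrarily large factor.

\begin{lemma}\label{lem:moments}
Let $\alpha>1$ be a non-integer, $k>\alpha$ an integer and $\eta>0$. There are finitely supported variables $U,V\geq0$ with $\E U^l=\E V^l$ for $l=1,\dots,k$, $\E U^\alpha=1$ and $\E V^\alpha\leq\eta^\alpha$.
\end{lemma}

\begin{proof}
For $\Lambda>1$ and $j=1,\dots,k+1$, let $x_j=\Lambda^j$ and $w_j=x_j^{-1}\prod_{i\neq j}(x_j-x_i)^{-1}$. For $1\leq l\leq k$, the sum $\sum_jw_jx_j^l$ is a divided difference of order $k$ of $x^{l-1}$, so it vanishes. As $\Lambda\to\infty$, we have $|w_j|x_j^\alpha\sim x_j^{\alpha-j}\prod_{i>j}x_i^{-1}$, and the ratio of term $j+1$ to term $j$ is asymptotic to $\Lambda^{\alpha-j}$. Since $\alpha$ is not an integer, the term $j=\lceil\alpha\rceil$ exceeds the sum of the others by a factor tending to infinity.

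Multiply the positive and negative parts of $\sum_jw_j\delta_{x_j}$ by a common small constant, and complete each to a probability measure with an atom at $0$. Let $U$ follow the one that charges $x_{\lceil\alpha\rceil}$, and $V$ the other. Take $\Lambda$ large and rescale both variables by the same factor.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nonint}]
The number $M\geq2$ is chosen at the end. Take $U,V$ from Lemma~\ref{lem:moments} with $\eta=M^{-2}$ and $k>\alpha\vee(2/\epsilon)$. Note that $\E U=\E V\leq\eta$. Limits are taken as $d\to\infty$ and are uniform in $n\geq d$.

Consider $M$ blocks $B_1,\dots,B_M$ of size $m=\lfloor(d-1)/M\rfloor$, with union $B$, and one extra class $\star$. Put $\sigma=d^{-2/(k+1)}$ and $y=m\sigma/n$. Then $y\to0$, and $y\geq d^{1-\epsilon}/n$ for large $d$. Draw $\omega$ uniformly from $[M]$. Given $\omega$, let $\lambda_i$ be independent, distributed as $\sigma U$ for $i\in B_\omega$ and as $\sigma V$ for $i\in B\setminus B_\omega$. Set $\lambda_\star=n$, set any other coordinate to $0$, and let $P$ be proportional to $\lambda$.

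\emph{The candidates.} Let $a^j$ equal $1$ at $\star$, $\sigma/n$ on $B_j$, $\eta\sigma/n$ on $B\setminus B_j$ and $0$ elsewhere. Let $Q_j$ be proportional to $a^j$. By the law of large numbers, with probability $1-o(1)$,
\[
\sum_{B}\lambda_i\leq m\sigma,\qquad\sum_{B_\omega}\lambda_i^\alpha\leq2m\sigma^\alpha,\qquad\sum_{B\setminus B_\omega}\lambda_i^\alpha\leq2Mm(\eta\sigma)^\alpha.
\]
Then $P(B)\leq y$ and $\lambda_i/(2n)\leq p_i\leq\lambda_i/n$. Using $\varphi(p_\star)\leq\alpha(1-p_\star)$, we get $F(P,a^\omega)\leq\alpha y+(\alpha+1)(1+M\eta)y\leq5\alpha y$. By \eqref{eq:scale}, $\rho(P,Q_\omega)\leq5y$.

\emph{The data reveal almost nothing about $\omega$.} Let $N\sim\Poi(2\lambda)$. Except with probability $o(1)$ these counts total at least $n$, and a random ordering then provides $n$ i.i.d.\ observations from $P$. We may therefore regard the estimate $Q$ as a randomized function of $N$. Expanding the Poisson probabilities in power series shows that the mixtures $\E\,\Poi(2\sigma U)$ and $\E\,\Poi(2\sigma V)$ are at total variation distance at most
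\[
\sum_{l>k}\frac{(4\sigma)^l}{l!}\,|\E U^l-\E V^l|=O(\sigma^{k+1})=O(d^{-2}).
\]
Hence the law of $N$ given $\omega$ is within $O(1/d)$ of a law that does not depend on $\omega$.

\emph{An accurate estimate would locate $\omega$.} Let $I=\{i\in B_\omega:N_i=0,\ q_i\leq2Q(B_\omega)/m\}$. Since $\sigma\to0$, we have $|I|\geq m/3$ with probability $1-o(1)$. Given $(\omega,N,Q)$, the variables $\lambda_i/\sigma$ for $i\in I$ are independent, and follow the law of $U$ tilted by $e^{-2\sigma U}$. By Chebyshev's inequality, $\sum_I\lambda_i^\alpha\geq m\sigma^\alpha/4$ with probability $1-o(1)$. In that case
\[
\sum_{i\in B_\omega}p_i^\alpha q_i^{1-\alpha}\geq2^{-2\alpha-1}\,y^\alpha\,Q(B_\omega)^{1-\alpha}.
\]
If moreover $\rho(P,Q)\leq6Ay$, then $F(P,Q)=(1+\rho(P,Q))^\alpha-1\leq7\alpha Ay$ for large $d$. Keeping only the classes of $B$ in $F$, we obtain
\[
2^{-2\alpha-1}y^\alpha Q(B_\omega)^{1-\alpha}+(\alpha-1)Q(B)\leq8\alpha Ay.
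\]
This forces $Q(B_\omega)\geq Q(B)/C_1>0$, where $C_1\geq1$ depends only on $(\alpha,A)$ and not on $M$. At most $C_1$ blocks have this property. Therefore $\rho(P,Q)\leq6Ay$ has probability at most $C_1/M+o(1)$.

Take $M=\lceil4C_1\rceil$. With probability at least $3/4-o(1)$, we have $\rho(P,Q)>6Ay\geq A\rho(P,Q_\omega)+y$. Averaging over $P$ concludes the proof.
\end{proof}

\subsection{Upper bounds}

From now on $\alpha\geq2$ is an integer. Then $\varphi(x)=(x-1)\psi(x)$ with $\psi(x)=\sum_{k=1}^{\alpha-1}(x^k-1)$. The quotient $\psi(x)/(x-1)$ is a polynomial of degree $\alpha-2$ with positive coefficients, so
\begin{equation}\label{eq:phi}
C^{-1}(x-1)^2(1+x)^{\alpha-2}\leq\varphi(x)\leq C(x-1)^2(1+x)^{\alpha-2},\qquad x\geq0.
\end{equation}
For $T\geq4$, define the \emph{clipped loss}
\[
f_T(\lambda,a)=(\lambda-a)\,\psi\Big(\frac\lambda a\wedge T\Big),\qquad F_T(\lambda,a)=\sum_{i=1}^df_T(\lambda_i,a_i),
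\]
with $f_T(\lambda,0)=\lambda\psi(T)$. We have $0\leq f_T\leq f$, and $f_T=f$ when $\lambda\leq Ta$. The Poisson estimates used below are collected in Fact~\ref{fact} in the appendix.

The first lemma shows that the clipped loss can be estimated with small relative error, uniformly in $\lambda$. Its additive error is only $1/T$ per class, which is what makes the remainder sublinear in $d$.

\begin{lemma}\label{lem:score}
There is $c_0=c_0(\alpha)\in(0,1)$ such that the following holds. Let $0<c\leq c_0$, $T\geq4$, $\theta=cT^{1-\alpha}$, $a\geq1/(c^2T)$ and $\lambda\geq0$. For independent $N_0,\dots,N_{\alpha-1}\sim\Poi(\lambda)$, set
\[
W_l=\frac{N_l}{a}\wedge T,\qquad G=\sum_{k=1}^{\alpha-1}(W_1\cdots W_k-1),\qquad Y=(N_0-a)\,G.
\]
Then, for both signs,
\[
\log\E\exp\big(\pm\theta\,(Y-f_T(\lambda,a))\big)\leq C\theta\,\Big(c\,f_T(\lambda,a)+\frac1T\Big).
\]
\end{lemma}

\begin{proof}
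Write $x=\lambda/a$, $w=x\wedge T$, $\Delta=\lambda-a$ and $\zeta=G-\psi(w)$, so that $Y-f_T=(N_0-\lambda)G+\Delta\zeta$. Both $|G|$ and $|\psi(w)|$ are at most $\psi(T)$, and $T^{\alpha-1}/2\leq\psi(T)\leq\alpha T^{\alpha-1}$. We take $c_0\leq1/(16\alpha)$, so $\theta|G|\leq1$. Integrating out $N_0$ and using $e^u-1-u\leq u^2$ on $[-1,1]$,
\begin{equation}\label{eq:first}
\E e^{\pm\theta(Y-f_T)}\leq\E\exp\big(\pm\theta\Delta\zeta+\theta^2\lambda G^2\big).
\end{equation}

\emph{Case $x>4T$.} Here $\lambda\geq4/c^2$ and $\theta f_T\geq c\lambda/4$. If $N_l>\lambda/2$ for all $l\geq1$, then $\zeta=0$. This fails with probability at most $\alpha e^{-\lambda/8}$, and $\theta|\Delta\zeta|\leq2\alpha c\lambda$ always holds. So \eqref{eq:first} is at most
\[
e^{\alpha^2c^2\lambda}\big(1+\alpha e^{2\alpha c\lambda-\lambda/8}\big)\leq e^{\alpha^2c^2\lambda+\alpha}\leq e^{Cc^2\lambda}\leq e^{Cc\theta f_T}.
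\]

\emph{Case $x\leq4T$.} Here $f=f(\lambda,a)\leq Cf_T$, so it suffices to bound \eqref{eq:first} by $e^{C\theta\Xi}$, where $\Xi=cf+1/T$. We use \eqref{eq:phi} repeatedly, together with
\begin{equation}\label{eq:two}
\theta(1+x)^{\alpha-1}\leq Cc,\qquad\frac{(1+x)^\alpha}{T}\leq C\,\frac{1+\varphi(x)}{T}\leq C\,\Xi.
\end{equation}
The last inequality holds because $\varphi(x)=f/a\leq c^2Tf$.

Since $|\psi(w)|\leq|\psi(x)|$, we have $\theta^2\lambda\psi(w)^2\leq C\theta^2f(1+x)^{\alpha-1}\leq Cc\theta f$. As $G^2\leq2\psi(w)^2+2\zeta^2$, it remains to bound $\E e^{V_1+V_2}$, where $V_1=\pm\theta\Delta\zeta$ and $V_2=2\theta^2\lambda\zeta^2$. We start from the elementary inequality
\begin{equation}\label{eq:taylor}
e^{V_1+V_2}\leq1+V_1+(V_1^2+V_2)\,e^{|V_1|+V_2}
\end{equation}
and treat in turn the mean, the exponent and the second moment.

\emph{(i) The mean.} By independence, $\E\zeta=\psi(\E W_1)-\psi(w)$, and $\E W_1\leq w$ by concavity. Thus $|\E\zeta|\leq C(1+x)^{\alpha-2}(w-\E W_1)$. If $x\leq T/2$, the inequality $(u-b)_+\leq u^2/(4b)$ gives
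\[
w-\E W_1=\frac{\E(N_1-Ta)_+}{a}\leq\frac{\lambda}{4a(Ta-\lambda)}\leq\frac{x}{2Ta},
\]
so $|\Delta\,\E\zeta|\leq C(1+x)^\alpha/T$. If $x>T/2$, then $x>2$ and $\lambda\geq1/(2c^2)$, so $w-\E W_1\leq\sqrt\lambda/a\leq2cx$ and $|\Delta\,\E\zeta|\leq Ccax^\alpha\leq Ccf$. In both cases $|\E V_1|\leq C\theta\Xi$.

\emph{(ii) The exponent.} For $1\leq l\leq\alpha-1$, let $D_l=W_l-w$ and $Z_l=\sqrt{N_l}-\sqrt\lambda$, and let $S=\sum_lZ_l^2/4$. We have $|D_l|\leq T\wedge(|N_l-\lambda|/a)$ and
\begin{equation}\label{eq:expand}
\zeta=\sum_{k=1}^{\alpha-1}\ \sum_{\emptyset\neq I\subset[k]}w^{k-|I|}\prod_{l\in I}D_l.
\end{equation}
Let $l$ maximize $|D_l|$. Then $|\zeta|\leq C|D_l|(1+x+|D_l|)^{\alpha-2}$.

If $N_l\leq4\lambda$, then $|D_l|\leq3x$ and $|D_l|\leq3\sqrt\lambda|Z_l|/a$. Hence $|\zeta|\leq C(1+x)^{\alpha-2}\sqrt\lambda|Z_l|/a$, and
\[
|V_1|\leq\frac{Z_l^2}{8}+C\theta^2f(1+x)^{\alpha-1}\leq\frac{Z_l^2}{8}+Cc\theta f,\qquad V_2\leq C\theta^2(1+x)^{2\alpha-2}Z_l^2\leq Cc^2Z_l^2.
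\]
If $N_l>4\lambda$, then $|D_l|\leq4Z_l^2/a$, so $|\zeta|\leq CT^{\alpha-2}Z_l^2/a$. Using $|\Delta|\vee\lambda\leq4Ta$ and $|\zeta|\leq2\alpha T^{\alpha-1}$, we get $|V_1|\leq CcZ_l^2$ and $V_2\leq Cc^2Z_l^2$. For $c_0$ small enough, both cases give
\[
|V_1|+V_2\leq S+Cc\theta f.
\]

\emph{(iii) The second moment.} By Fact~\ref{fact}, $\E e^{Z_l^2/4}\leq C$ and $\E[D_l^2e^{Z_l^2/4}]\leq Cx/a$. By \eqref{eq:expand}, independence and $1/a\leq T$,
\[
\E[\zeta^2e^S]\leq C\,\frac xa\Big(1+x^2+\frac xa\Big)^{\alpha-2}\leq C\,\frac xa\,T^{\alpha-2}(1+x)^{\alpha-2}.
\]
Consequently, by \eqref{eq:two},
\[
\theta(\Delta^2+\lambda)\,\E[\zeta^2e^S]\leq Cc\,\frac xT(1+x)^{\alpha-2}\big(a(x-1)^2+x\big)\leq C\,\Xi.
\]

Inserting (i)--(iii) in \eqref{eq:taylor} gives $\E e^{V_1+V_2}\leq1+C\theta\Xi\,e^{Cc\theta f}\leq e^{C\theta\Xi}$.
\end{proof}

To pass from the clipped loss to the true loss, we need to control the underestimated classes. For $\alpha=2$, a bound of the following type, with $d$ in place of $\kappa$, is the main step in \cite{Louati}, which builds on \cite{Mourtada}. We need a version for sets of classes of small total mass.

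\begin{lemma}\label{lem:under}
Let $N\sim\Poi(\lambda)$, $I\subset[d]$ and $\kappa=\sum_{i\in I}(\lambda_i\wedge1)$. With probability at least $1-2\delta$,
\[
\sum_{i\in I}\lambda_i^\alpha\,\ind(N_i\leq\lambda_i/2)\leq C(\kappa+L^\alpha).
\]
\end{lemma}

\begin{proof}
Let $\ell=8(\alpha\kappa^{1/\alpha}+L)$. At most $\kappa$ indices in $I$ have $\lambda_i>\ell$. All their indicators vanish, except with probability at most $\kappa e^{-\ell/8}\leq\delta$. For $\lambda_i\leq\ell$ and $u=\ell^{1-\alpha}/16$,
\[
\E\exp\big(u\lambda_i^\alpha\ind(N_i\leq\lambda_i/2)\big)\leq1+e^{-\lambda_i/8}\,u\lambda_i^\alpha\,e^{\lambda_i/16}\leq\exp\big(Cu(\lambda_i\wedge1)\big).
\]
By Markov's inequality, these indices contribute at most $C\kappa+L/u$ with probability at least $1-\delta$. Finally, $L/u\leq2\ell^\alpha\leq C(\kappa+L^\alpha)$.
\end{proof}

\begin{lemma}\label{lem:repair}
There is $T_0=T_0(\alpha)\geq8$ with the following property. Let $\lambda,a\in\R_+^d$, $K\geq L^\alpha$, $T=(d/K)^{1/\alpha}$ and $N\sim\Poi(\lambda)$. With probability at least $1-3\delta$:
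\begin{enumerate}
\item[(a)] if $T\geq T_0$ and $b_i=\frac{T_0}{8T}(N_i+1)$, then $F(\lambda,a\vee b)\leq F_T(\lambda,a)+Cd/T$;
\item[(b)] if $T<T_0$ and $b_i=N_i+1/T$, then $F(\lambda,b)\leq Cd/T$.
\end{enumerate}
\end{lemma}

\begin{proof}
In both cases, $T^{\alpha-1}L^\alpha\leq T^{\alpha-1}K=d/T$ and $L\leq K^{1/\alpha}\leq d/T$.

(a) Let $I=\{i:\lambda_i>Ta_i\}$. Outside $I$ we have $f_T=f$, and we apply \eqref{eq:raise}. For $i\in I$, $f(\lambda_i,a_i\vee b_i)$ is at most $\lambda_i^\alpha b_i^{1-\alpha}$ if $b_i\leq\lambda_i$, and at most $(\alpha-1)b_i$ otherwise. Hence
\begin{equation}\label{eq:decomp}
F(\lambda,a\vee b)\leq\sum_{i\notin I}f_T(\lambda_i,a_i)+\sum_{i\in I}\frac{\lambda_i^\alpha}{b_i^{\alpha-1}}+(\alpha-1)\sum_{i=1}^db_i\ind(b_i>\lambda_i).
\end{equation}
We have $\lambda_i^\alpha(N_i+1)^{1-\alpha}\leq2^{\alpha-1}\lambda_i+\lambda_i^\alpha\ind(N_i\leq\lambda_i/2)$. By Lemma~\ref{lem:under}, with probability at least $1-2\delta$, the second sum in \eqref{eq:decomp} is at most
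\[
C_2\Big(\frac{8T}{T_0}\Big)^{\alpha-1}\Big(\sum_{i\in I}\lambda_i+L^\alpha\Big),
\]
where $C_2$ does not depend on $T_0$. Choose $T_0$ so that $C_2(8/T_0)^{\alpha-1}\leq1/4$. Since $f_T(\lambda_i,a_i)\geq T^{\alpha-1}\lambda_i/4$ on $I$, this sum is at most $\sum_{i\in I}f_T(\lambda_i,a_i)+d/T$.

For the last sum, $b_i>\lambda_i$ implies $N_i+1>8\lambda_i$, and therefore $N_i+1\leq2(N_i+1-4\lambda_i)_+$. Moreover $\E\exp((N_i+1-4\lambda_i)_+)\leq1+e^{1+(e-5)\lambda_i}\leq e^2$. With probability at least $1-\delta$, the last sum is thus at most $C(d+L)/T\leq Cd/T$.

(b) If $b_i\geq\lambda_i/2$, then \eqref{eq:phi} gives $f(\lambda_i,b_i)\leq C(\sqrt{\lambda_i}-\sqrt{b_i})^2\leq C(Z_i^2+1/T)$, where $Z_i=\sqrt{N_i}-\sqrt{\lambda_i}$. Otherwise $N_i\leq\lambda_i/2$ and $f(\lambda_i,b_i)\leq T^{\alpha-1}\lambda_i^\alpha$. By Fact~\ref{fact} and Lemma~\ref{lem:under}, with probability at least $1-3\delta$,
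\[
F(\lambda,b)\leq C\big(d+L+d/T+T^{\alpha-1}(d+L^\alpha)\big).
\]
Since $T<T_0$, this is at most $Cd/T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:agg}]
It suffices to treat $\gamma\leq1/2$ and to obtain the factor $1+C\gamma$ with probability $1-6\delta$, since $\gamma$ and $\delta$ can then be rescaled. Let $K=(d\wedge\log M)+L^\alpha$, $T=(d/K)^{1/\alpha}$ and $r=r_n(d\wedge\log M)$, so that
\[
nr=d/T=KT^{\alpha-1}.
\]
If $n<6L$, return the uniform distribution, whose loss is at most $d^{1-1/\alpha}\leq6r$. Otherwise, let $n_0=n/(2\alpha+2)$ and $\lambda=n_0P$. Split the data into $\alpha+1$ consecutive batches of independent $\Poi(n_0)$ sizes. These require more than $n$ observations with probability at most $e^{-n/6}\leq\delta$. Up to this event, we have $\alpha+1$ independent count vectors with law $\Poi(\lambda)$.

If $T<T_0$, normalize the vector of Lemma~\ref{lem:repair}(b) and conclude by \eqref{eq:scale}. From now on $T\geq T_0$, which implies $K=\log M+L^\alpha$.

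\emph{Selection.} Fix $c\leq c_0$ so small that $Cc\leq\gamma$, where $C$ is the constant of Lemma~\ref{lem:score}. Let $\theta=cT^{1-\alpha}$, so that $K/\theta=nr/c$. For $j\leq M$ and $k\geq1$, define
\[
t_k=1+r(1+\gamma)^{k-1},\qquad a^{j,k}=(n_0t_kQ_j)\vee\frac1{c^2T}.
\]
Let $\wh F(a)$ be the sum over the $d$ classes of the statistics $Y$ of Lemma~\ref{lem:score}, computed from the first $\alpha$ count vectors. The classes are independent. Apply Chernoff's bound to each pair $(j,k)$ and each sign at level $\delta e^{-k}/M$. With probability at least $1-2\delta$, for all $(j,k)$,
\[
\big|\wh F(a^{j,k})-F_T(\lambda,a^{j,k})\big|\leq\gamma F_T(\lambda,a^{j,k})+C_\gamma nr+k/\theta.
\]
Let $\wh a$ be the vector $a^{j,k}$ that minimizes $\wh F(a^{j,k})+k/\theta$. The minimum is attained because, for given data, $\wh F$ is bounded below. On the above event, for all $(j,k)$,
\begin{equation}\label{eq:select}
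(1-\gamma)F_T(\lambda,\wh a)\leq(1+\gamma)F(\lambda,a^{j,k})+2k/\theta+C_\gamma nr.
\end{equation}

Let $j$ attain $\rho^*=\min_j\rho(P,Q_j)$, which we may assume finite. Let $k$ be the smallest index with $t_k\geq1+\rho^*$, so that $t_k-1\leq(1+\gamma)\rho^*+r$. By \eqref{eq:scale} and \eqref{eq:raise},
\[
F(\lambda,a^{j,k})\leq\alpha n_0(t_k-1)+C_\gamma nr.
\]
Also $2k/\theta\leq2knr/c\leq\gamma n_0(t_k-1)+C_\gamma nr$, because $(1+\gamma)^{k-1}$ grows faster than $k$. Thus \eqref{eq:select} gives
\[
F_T(\lambda,\wh a)\leq(1+C\gamma)\,\alpha n_0\rho^*+C_\gamma nr.
\]

\emph{Smoothing.} Form the vector $b$ of Lemma~\ref{lem:repair}(a) from the last count vector, which is independent of $\wh a$. Let $\wh P$ be proportional to $\wh a\vee b$. By \eqref{eq:scale} and that lemma, with conditional probability at least $1-3\delta$,
\[
\alpha n_0\,\rho(P,\wh P)\leq F(\lambda,\wh a\vee b)\leq F_T(\lambda,\wh a)+Cnr.
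\]
Dividing by $\alpha n_0$ completes the proof.
\end{proof}

For Theorem~\ref{thm:boost}, we run the given estimator on many perturbations of one sample and aggregate the outputs. Running a learner on subsamples and then selecting is a known device in robust learning, see for instance \cite{BBKL}. Subsampling alone is not enough here, because the sample may lack a few decisive observations. We therefore also insert a few random classes. The analysis is a form of reverse hypercontractivity \cite{Borell,MOS}, in the spirit of its use in \cite{LvHV}.

For $x\in\N^d$, let $\mathsf{Thin}(x)$ be obtained by keeping each of the $|x|=\sum_ix_i$ points independently with probability $1/(1+\gamma)$. Let $\varepsilon=1/(d+1)$, and let $\xi\in\N^d$ have independent coordinates with $\P(\xi_i=l)=(1-\varepsilon)\varepsilon^l$.

\begin{lemma}\label{lem:list}
Let $\gamma\in(0,1]$ and $s=\gamma/(6\log(d+1))$. Let $g:\N^d\to[0,1]$ have mean at least $\beta>0$ under $\Poi(\lambda)$, and let $N\sim\Poi((1+\gamma)\lambda)$. With probability at least $1-\delta$,
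\[
\E\big[g(\mathsf{Thin}(N)+\xi)\,\big|\,N\big]\geq e^{-1}(\beta\delta)^{1/s}.
\]
\end{lemma}

\begin{proof}
We first show that, for $u\in[0,1/\varepsilon]$ and $v(u)=(\gamma+u)/(1+\gamma)$,
\begin{equation}\label{eq:scalar}
(u^s-1)+(1+\gamma)\big(v(u)^{-s}-1\big)\leq0.
\end{equation}
Let $\tau=(1-s)/(1+s)$. The concave function $u^\tau-v(u)$ vanishes at $u=1$. It is nonnegative at $u=1/\varepsilon$, because
\[
(1-\tau)\log\frac1\varepsilon\leq\frac\gamma3\leq\log\frac{1+\gamma}{1+\gamma\varepsilon}.
\]
So it is nonpositive on $[0,1]$ and nonnegative on $[1,1/\varepsilon]$. The derivative of the left side of \eqref{eq:scalar} is $s(u^{s-1}-v(u)^{-s-1})$, which has the opposite sign. The left side is therefore largest at $u=1$, where it vanishes.

Let $h(y)=\sup_{z\in\N^d}\varepsilon^{|z|}g(y+z)$, and let $e_i$ be the $i$-th basis vector. Then $h\geq g$ and $h(y+e_i)\leq h(y)/\varepsilon$. Moreover $\E g(y+\xi)\geq(1-\varepsilon)^dh(y)\geq h(y)/e$. By Markov's inequality, it suffices to prove that
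\begin{equation}\label{eq:reverse}
\E\Big[\big(\E[h(\mathsf{Thin}(N))\mid N]\big)^{-s}\Big]\leq1/\beta.
\end{equation}
By adding a constant to $h$ and letting it decrease to zero, we may assume that $h$ is bounded above and away from zero. This justifies the differentiations below. For $t\in[0,1]$, let $\Pi_t\sim\Poi((1-t)\lambda)$ and $N^t\sim\Poi((1+\gamma)t\lambda)$, and set
\[
h_t(y)=\big(\E\,h(y+\Pi_t)^s\big)^{1/s},\qquad G_t(x)=\E\,h_t(\mathsf{Thin}(x)),\qquad\Phi(t)=\E\,G_t(N^t)^{-s}.
\]
The ratios $u_i(y)=h_t(y+e_i)/h_t(y)$ are at most $1/\varepsilon$, and
\[
\partial_th_t(y)=-\frac{h_t(y)}{s}\sum_i\lambda_i\big(u_i(y)^s-1\big).
\]
Let $\bar u_i(x)=\E\,h_t(\mathsf{Thin}(x)+e_i)/G_t(x)\leq1/\varepsilon$. This is the mean of $u_i$ under the law of $\mathsf{Thin}(x)$ tilted by $h_t$. By concavity of $u\mapsto u^s$ and by the definition of thinning,
\[
\partial_tG_t(x)\geq-\frac{G_t(x)}{s}\sum_i\lambda_i\big(\bar u_i(x)^s-1\big),\qquad G_t(x+e_i)=G_t(x)\,v(\bar u_i(x)).
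\]
Therefore, by \eqref{eq:scalar},
\[
\Phi'(t)\leq\E\Big[G_t(N^t)^{-s}\sum_i\lambda_i\Big(\bar u_i(N^t)^s-1+(1+\gamma)\big(v(\bar u_i(N^t))^{-s}-1\big)\Big)\Big]\leq0.
\]
Now $\Phi(1)$ is the left side of \eqref{eq:reverse}, and $\Phi(0)=1/\E h(\Pi_0)^s\leq1/\beta$ since $h^s\geq g$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:boost}]
Let $\gamma'=\gamma/4$. If $n<6L/\gamma'^2$, the uniform distribution satisfies the bound. Otherwise, the first $\lfloor(1+2\gamma')n\rfloor$ observations provide counts $N\sim\Poi((1+\gamma')nP)$, up to an event of probability at most $e^{-\gamma'^2n/6}\leq\delta$. At least $\gamma n/2$ observations remain.

To \emph{run $\wt P$ on $y\in\N^d$}, put the $|y|$ points in uniformly random order and apply $\wt P$ to the first $n$. If $|y|<n$, return the uniform distribution. Let $g(y)$ be the probability that the output has loss at most $t$. A $\Poi(n)$ variable is at least $n$ with probability at least $1/2$, so the mean of $g$ under $\Poi(nP)$ is at least $\beta=\delta/2$.

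Apply Lemma~\ref{lem:list} with $\gamma'$, and run $\wt P$ on $M=\lceil eL(\delta^2/2)^{-1/s}\rceil$ conditionally independent copies of $\mathsf{Thin}(N)+\xi$. With probability at least $1-2\delta$, one of the outputs has loss at most $t$. The procedure depends on neither $P$ nor $t$, and $\log M\leq C_\gamma L\log d$. Aggregate the outputs by Theorem~\ref{thm:agg}, using the remaining observations. The total failure probability is at most $4\delta$, and replacing $\delta$ by $\delta/4$ gives the result.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:bayes}]
Let $m=2vn$. Given $Q\in\mathcal B_{v,k}$, replace each Bernoulli parameter $u$ of its conditional distributions by $u'=\lceil mu\rceil/(m+1)$. Then $u\leq(1+1/m)u'$ and $1-u\leq(1+1/m)(1-u')$. The resulting network $Q'$ satisfies $Q\leq(1+1/m)^vQ'\leq(1+1/n)Q'$ coordinatewise. Hence
\[
\rho(P,Q')\leq(1+1/n)\rho(P,Q)+1/n\qquad\text{for all }P.
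\]
There are at most $M=v^{kv}(m+1)^{v2^k}$ such networks, and $\log M\leq C2^kv\log(2vn)$. Theorem~\ref{thm:agg} gives the oracle inequality when $n\geq1/\gamma$, after rescaling $\gamma$. For $n<1/\gamma$ the uniform distribution suffices. Taking $\alpha=2$ and solving for $n$ gives the upper bound on the sample size.

For the lower bound, note that $\mathcal B_{v,k}$ contains every distribution under which the last $v-k$ bits are functions of the first $k$. It thus contains the family of Lemma~\ref{lem:hidden}(b) with $s=2^k-1$ blocks of size $2^{v-k}$ and $\mu=1/(4n)$. Using only the first bit, it also contains the family of Lemma~\ref{lem:hidden}(a) with one block of size $2^{v-1}$ and $\mu=L/(4n)$. For $n\geq2^k+L$, every estimator therefore has, for some $P\in\mathcal B_{v,k}$, a loss at least of order $(2^{(v+k)/2}+2^{v/2}L)/n$ with probability greater than $\delta$. At $n=\lceil2^k+L\rceil$ this exceeds an absolute constant, which also rules out smaller $n$.
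\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:hell}]
For $T\geq4$ we have $f_T(\lambda,a)\leq CT^{\alpha-1}(\sqrt\lambda-\sqrt a)^2$. Indeed, for $\lambda\leq Ta$ this follows from \eqref{eq:phi}, and otherwise $f_T\leq\alpha T^{\alpha-1}\lambda$ while $(\sqrt\lambda-\sqrt a)^2\geq\lambda/4$.

As in the proof of Theorem~\ref{thm:agg}, we may assume that $n\geq6L$ and that we observe $\Poi(\lambda)$ counts with $\lambda=nP/2$. Apply Lemma~\ref{lem:repair} with $a=nQ/2$ and $K=D+L^\alpha$. In case (a), $F_T(\lambda,a)\leq CT^{\alpha-1}D\leq Cd/T$. In both cases the resulting vector has $F$-loss at most $Cd/T=Cn\,r_n(D)$. Normalize it, use \eqref{eq:scale}, and rescale $\delta$.
\end{proof}

\begin{thebibliography}{99}
\small

\bibitem{ADK} J.~Acharya, C.~Daskalakis and G.~Kamath. Optimal testing for properties of distributions. \emph{NeurIPS}, 2015.

\bibitem{AOST} J.~Acharya, A.~Orlitsky, A.~T. Suresh and H.~Tyagi. Estimating R\'enyi entropy of discrete distributions. \emph{IEEE Transactions on Information Theory}, 63(1), 2017.

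\bibitem{ABCY} V.~Arora, A.~Bhattacharyya, C.~L. Canonne and J.~Q. Yang. Near-optimal degree testing for Bayes nets. \emph{ISIT}, 2023. arXiv:2304.06733.

\bibitem{BBKL} S.~Ben-David, A.~Bie, G.~Kamath and T.~Lechner. Distribution learnability and robustness. arXiv:2406.17814, 2024.

\bibitem{Birge} L.~Birg\'e. Model selection via testing: an alternative to (penalized) maximum likelihood estimators. \emph{Annales de l'IHP Probabilit\'es et Statistiques}, 42(3), 2006.

\bibitem{Borell} C.~Borell. Positivity improving operators and hypercontractivity. \emph{Mathematische Zeitschrift}, 180, 1982.

\bibitem{BKM} O.~Bousquet, D.~Kane and S.~Moran. The optimal approximation factor in density estimation. \emph{COLT}, 2019.

\bibitem{Catoni} O.~Catoni. The mixture approach to universal model selection. Technical report, \'Ecole Normale Sup\'erieure, 1997.

\bibitem{CLMQZ} S.~Compton, G.~Lugosi, J.~Mourtada, J.~Qian and N.~Zhivotovskiy. Ratio covers of convex sets and optimal mixture density estimation. arXiv:2602.16142, 2026.

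\bibitem{DKW} C.~Daskalakis, G.~Kamath and J.~Wright. Which distribution distances are sublinearly testable? \emph{SODA}, 2018.

\bibitem{DGPP} I.~Diakonikolas, T.~Gouleakis, J.~Peebles and E.~Price. Sample-optimal identity testing with high probability. \emph{ICALP}, 2018.

\bibitem{KST} S.~Kale, A.~Shaeiri and K.~Talwar. Statistically optimal and near linear time hypothesis selection. arXiv:2611.30003, 2026.

\bibitem{LvHV} J.~Liu, R.~van Handel and S.~Verd\'u. Second-order converses via reverse hypercontractivity. \emph{Mathematical Statistics and Learning}, 2(2), 2019.

\bibitem{Louati} S.~Louati. Estimation of discrete distributions with high probability under $\chi^2$-divergence. arXiv preprint, October 2025.

\bibitem{MVS} T.~Ma, K.~A. Verchand and R.~J. Samworth. High-probability minimax lower bounds. arXiv:2406.13447, 2024.

\bibitem{MOS} E.~Mossel, K.~Oleszkiewicz and A.~Sen. On reverse hypercontractivity. \emph{Geometric and Functional Analysis}, 23(3), 2013.

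\bibitem{Mourtada} J.~Mourtada. Estimation of discrete distributions in relative entropy, and the deviations of the missing mass. arXiv:2504.21787, 2025.

\bibitem{Tsybakov} A.~B. Tsybakov. Optimal rates of aggregation. \emph{COLT}, 2003.

\bibitem{Wang} Q.~Wang. Settling the sample complexity of R\'enyi entropy estimation. arXiv:2610.10389, 2026.

\bibitem{WY} Y.~Wu and P.~Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. \emph{IEEE Transactions on Information Theory}, 62(6), 2016.

\bibitem{YB} Y.~Yang and A.~Barron. Information-theoretic determination of minimax rates of convergence. \emph{Annals of Statistics}, 27(5), 1999.

\bibitem{Yatracos} Y.~G. Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. \emph{Annals of Statistics}, 13(2), 1985.

\end{thebibliography}

\appendix
\section{Additional results and proofs}

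\begin{fact}\label{fact}
Let $N$ be a Poisson variable with mean $\lambda\geq0$, and let $Z=\sqrt N-\sqrt\lambda$. For an absolute constant $C$,
\[
\P(N\leq\lambda/2)\leq e^{-\lambda/8},\qquad\E e^{Z^2/2}\leq3,\qquad\E\big[(N-\lambda)^2e^{Z^2/4}\big]\leq C\lambda.
\]
\end{fact}

\begin{proof}
The Chernoff exponent of either tail of $N$ at a point $y$ is $y\log(y/\lambda)-y+\lambda$. At $y=\lambda/2$ it is at least $\lambda/8$, which gives the first bound. It is always at least $(\sqrt y-\sqrt\lambda)^2$, so $\P(Z^2\geq u)\leq2e^{-u}$. Integrating gives the second bound.

For $\lambda\geq1$, the third bound follows from the second by the Cauchy--Schwarz inequality, since $\E(N-\lambda)^4=3\lambda^2+\lambda\leq4\lambda^2$. For $\lambda<1$ we have $Z^2\leq N+1$, so the expectation is at most
\[
\lambda^2e^{1/4}+\sum_{l\geq1}l^2e^{(l+1)/4}\frac{\lambda^l}{l!}\leq C\lambda.\qedhere
\]
\end{proof}

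\end{document}
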